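\documentclass[sigconf,nonacm]{acmart}

\newcommand{\dep}{\Sigma}
\newcommand{\chase}[1]{\mathsf{chase}(#1,\Sigma)}
\newcommand{\fr}[1]{\mathsf{fr}(#1)}
\newcommand{\body}[1]{\mathsf{body}(#1)}
\newcommand{\adom}[1]{\mathsf{dom}(#1)}
\newcommand{\dpt}[1]{\mathsf{depth}(#1)}
\newcommand{\cst}[1]{\mathsf{cst}(#1)}
\newcommand{\sch}{\mathsf{sch}(\Sigma)}
\newcommand{\p}[1]{\mathrm{#1}}
\newcommand{\ra}{\rightarrow}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Growth of the Non-Uniformly Terminating Chase: Gaps and Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calautti, Gottlob and Pieris showed that, for guarded tuple-generating dependencies (TGDs), the semi-oblivious chase is either infinite or linear in the database. We determine how far this bound extends, and which exponents can replace it. For a fixed set of constant-free TGDs, let $g(N)$ be the largest size of a finite semi-oblivious chase of a database with at most $N$ facts, where databases may use every predicate. We show that $g$ is linear exactly when every TGD that is triggered in some finite chase is frontier-guarded, once the heads of full TGDs are split into atoms. If $g(N)=O(N^2)$, then $g(N)=\Theta(N^\lambda)$ for a rational $\lambda$, and this fails immediately above $N^2$. A real $\lambda\geq 2$ occurs as an exponent if and only if $\lambda k$ is, up to an additive constant, the largest output of a nondeterministic machine that runs in time $2^{O(k)}$ on input $k$. Every such exponent, for example $\pi$, is attained by a weakly-guarded set made of guarded TGDs and one Cartesian product. In contrast, uniformly terminating, sticky, and warded sets never have an irrational exponent.
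\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A common way of answering queries over a database and a rule-based ontology is to materialize the consequences of the rules first. When the rules are {\em tuple-generating dependencies} (TGDs), this is the job of the {\em chase procedure}. The approach is viable only if the chase stops and its result is not too large. Since the ontology is usually fixed while the data grows, the dependence of the size on the database is of particular importance. Throughout, we consider the semi-oblivious version of the chase.

If a set of TGDs is {\em uniformly} terminating, that is, its chase is finite on every database, then the size is polynomial in the database~\cite{Marn09}. Calautti, Gottlob and Pieris~\cite{CGP22} studied the {\em non-uniform} setting, in which the chase may be finite on some databases and infinite on others. They found two extremes. For guarded TGDs, a finite chase is always linear in the database. On the other hand, there is a fixed set of TGDs whose finite chases obey no computable bound.

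To study the range between these extremes, let $g_\dep(N)$ be the largest size of a finite chase, w.r.t.~$\dep$, of a database with at most $N$ facts. We call $g_\dep$ the {\em growth} of $\dep$, and say that $\dep$ has {\em exponent} $\lambda$ if $g_\dep(N)=\Theta(N^\lambda)$. Thus, guarded sets have exponent $1$. We ask:
\begin{enumerate}
\item To which sets of TGDs does the linear bound of~\cite{CGP22} extend?
\item When it fails, which exponents are possible?
\end{enumerate}

\runin{Summary of Contributions.}
We answer both questions in the setting of~\cite{CGP22}: TGDs are constant-free, and a database may use all the predicates of the ontology. We split the heads of TGDs without existential variables into single atoms, which does not change the chase. A TGD is {\em live} if its body has a match in some finite chase. A real $\lambda$ is {\em admissible} if some nondeterministic machine, on input $k$, runs in time $2^{O(k)}$ and has largest output $\lambda k\pm O(1)$.

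\medskip

\noindent\textsc{Main Results.} Let $\dep$ be a set of TGDs of maximum arity $m$.
\begin{enumerate}
\item The growth of $\dep$ is linear iff every live TGD of $\dep$ is frontier-guarded. Otherwise, it is $\Omega(N^{1+1/m})$.
\item If $g_\dep(N)=O(N^2)$, then $\dep$ has a rational exponent. This becomes false if $N^2$ is multiplied by any computable, non-decreasing, unbounded function.
\item The exponents of sets of TGDs are exactly the rationals in $[1,2)$ and the admissible reals in $[2,\infty)$.
\end{enumerate}

\medskip

For instance, no set of TGDs has growth $\Theta(N\log N)$ or $\Theta(N^{\sqrt2})$, while some have growth $\Theta(N^{\sqrt5})$ or $\Theta(N^{\pi})$. The examples above the quadratic threshold stay very close to the language of~\cite{CGP22}. They consist of guarded TGDs and a single Cartesian product, and they are weakly-guarded, so query answering under them is decidable~\cite{CaGK13}. We also show that uniformly terminating sets and sticky sets always have a rational exponent, and that a warded set either has a rational exponent or grows faster than every polynomial.

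Several of our tools come from earlier work. The rational exponents are fractional edge cover numbers, which are known to govern the size of joins~\cite{AGM13}. Related size bounds exist for conjunctive queries~\cite{GLVV12} and, recently, for Datalog~\cite{FJKPW26}. These settings have neither nulls nor non-terminating inputs. The plan of bounding the size through a database-independent bound on the depth of terms is that of~\cite{CGP22}; for the uniform case, see~\cite{BLMTUG19}. Guarded TGDs with products were studied for query answering in~\cite{BMP17}. Finally, the form of item (3) is inspired by Dehn functions of finitely presented groups, which have no exponents between $1$ and $2$, but realize all larger exponents that can be computed fast enough~\cite{SBR02,Olsh18}. We use no results from group theory.

\section{Preliminaries}\label{sec:preliminaries}

\noindent\textbf{Databases and TGDs.}
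{\em Terms} are constants, nulls, or variables, and predicates have positive arity. An {\em instance} is a set of atoms over constants and nulls. A {\em database} is a finite set of {\em facts}, i.e., atoms over constants. We write $\adom{\cdot}$ for the set of arguments of an atom or of a set of atoms, and $[n]$ for $\{1,\ldots,n\}$.

A TGD $\sigma$ is a constant-free rule $\phi(\bar x,\bar y)\ra\exists\bar z\,\psi(\bar x,\bar z)$, whose {\em body} $\body{\sigma}=\phi$ and {\em head} $\psi$ are non-empty finite sets of atoms. Its {\em frontier} $\fr{\sigma}$ consists of the variables that occur in both. The remaining variables of the head are {\em existential}, and $\sigma$ is {\em full} if there are none. We assume that {\em every full TGD has a single head atom}; a full TGD with several head atoms abbreviates one TGD for each of them. Sets $\dep$ of TGDs are finite and non-empty. We write $\sch$ for the set of predicates of $\dep$, and $m$ for their maximum arity. Databases range over all of $\sch$.

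\runin{Classes of TGDs.}
A TGD is {\em guarded} if one body atom contains all body variables~\cite{CaGK13}, and {\em frontier-guarded} if one body atom contains the frontier~\cite{BLMS11}. It is {\em clique-frontier-guarded} if every two frontier variables occur together in some body atom (cf.~\cite{BCS15}). A {\em product} is a TGD $A(\bar x),B(\bar y)\ra G(\bar x,\bar y)$, where all the variables in $\bar x,\bar y$ are distinct.

The {\em affected} positions of $\dep$ form the least set of predicate positions that contains the positions of existential variables, and the head positions of each frontier variable that occurs in its body only at affected positions. A body variable is {\em harmful} if it occurs in that body only at affected positions, and {\em harmless} otherwise. The set $\dep$ is {\em weakly-guarded} if each body has an atom containing all its harmful variables~\cite{CaGK13}. It is {\em warded} if, in each TGD with harmful frontier variables, one body atom (the {\em ward}) contains all of them and shares only harmless variables with the other body atoms~\cite{GoPi15}.

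Finally, $\dep$ is {\em sticky}~\cite{CaGP12} if body variables can be marked so that:
\begin{enumerate}
\item[(S1)] a body variable that is missing from some head atom of its TGD is marked;
\item[(S2)] if a frontier variable $x$ occurs in a head atom $\gamma$, and some body atom in $\dep$ with the same predicate has marked variables at all the positions of $x$ in $\gamma$, then $x$ is marked;
\item[(S3)] no marked variable occurs twice in a body.
\end{enumerate}

\section{The Chase and Its Growth}\label{sec:chase}

A {\em trigger} on an instance $I$ is a pair $(\sigma,h)$, where $\sigma\in\dep$ and $h$ maps the variables of $\body{\sigma}$ to terms so that $h(\body{\sigma})\subseteq I$. Let $f$ be the restriction of $h$ to $\fr{\sigma}$. The {\em result} of the trigger is the head of $\sigma$, with each frontier variable $x$ replaced by $f(x)$, and each existential variable $z$ replaced by the null $\bot^z_{\sigma,f}$. We say that the trigger {\em invents} these nulls, and call the terms in the range of $f$ their {\em parents}.

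The instance $\chase{D}$ is the least instance that contains $D$ and the results of all triggers on it. We fix a {\em derivation}, i.e., an enumeration of its atoms in which each atom outside $D$ is {\em produced} by a trigger that maps its body to earlier atoms. Nulls occur only at affected positions, so triggers map harmless variables to constants.

Constants have depth $0$. The depth of a null is one more than the largest depth of a parent, or $1$ if it has no parents. Only finitely many terms of each depth can be formed over $D$. Hence, $\chase{D}$ is finite iff the depths of its terms are bounded. In this case we call $D$ {\em terminating}.

\begin{definition}
The {\em growth} of $\dep$ is the function
\[
g_\dep(N)=\max\{|\chase{D}| : D \text{ is terminating},\ |D|\leq N\}.
\]
The set $\dep$ has {\em exponent} $\lambda$ if $g_\dep(N)=\Theta(N^\lambda)$. It has {\em bounded depth} if one integer bounds the depth of all terms in $\chase{D}$, for all terminating $D$.
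\end{definition}

Constants hidden in asymptotic notation may depend on $\dep$. The next lemma is the argument behind Marnette's critical instance~\cite{Marn09}. It is important for us that $\varphi$ may send constants to nulls.

\begin{lemma}\label{lem:lift}
Let $D,E$ be databases, and let $\varphi$ be a map from $\adom{E}$ to terms with $\varphi(E)\subseteq\chase{D}$. Extend it to nulls by $\varphi(\bot^z_{\sigma,f})=\bot^z_{\sigma,\varphi\circ f}$. Then $\varphi$ maps $\chase{E}$ into $\chase{D}$, and never decreases the depth of a term. In particular, if $D$ is terminating, then so is $E$.
\end{lemma}

\begin{proof}
Use induction along the derivation of $\chase{E}$. If $(\sigma,h)$ produces an atom, then $(\sigma,\varphi\circ h)$ is a trigger on $\chase{D}$, since $\sigma$ is constant-free. The result of the former is mapped by $\varphi$ to the result of the latter. The claim on depths follows by induction on terms.
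\end{proof}

\noindent\textbf{Live TGDs.}
A TGD $\sigma\in\dep$ is {\em live} if it has a trigger on $\chase{D}$ for some terminating $D$. Let $D_\sigma$ be the body of $\sigma$, with its variables regarded as constants. By Lemma~\ref{lem:lift},
\[
\sigma \text{ is live}\quad\text{iff}\quad D_\sigma \text{ is terminating}.
\]

\section{Bounding the Growth}\label{sec:generic}

We first relate the growth to the constants on which an atom depends. Let $\cst{c}=\{c\}$ for a constant $c$. For a null $t$, let $\cst{t}$ be the union of $\cst{u}$ over its parents $u$. For an atom $\beta$, let $\cst{\beta}$ be the union of $\cst{t}$ over its arguments $t$.

For $\beta\in\chase{D}$, define $\rho(D,\beta)$ as the maximum of $\sum_{c\in\cst{\beta}}y_c$ over non-negative weights such that
\[
\sum_{c\,\in\,\cst{\beta}\cap\adom{\alpha}}y_c\ \leq\ 1\qquad\text{for each }\alpha\in D.
\]
This linear program is bounded, so $\rho(D,\beta)$ is rational. Giving every constant the weight $1/m$ shows that
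\begin{equation}\label{eq:width}
\rho(D,\beta)\ \geq\ |\cst{\beta}|/m.
\end{equation}
The product construction of~\cite{AGM13} preserves termination, which gives a lower bound for arbitrary TGDs.

\begin{lemma}\label{lem:blowup}
If $D$ is terminating and $\beta\in\chase{D}$, then $g_\dep(N)=\Omega(N^{\rho(D,\beta)})$.
\end{lemma}

\begin{proof}
Take optimal weights, and put $y_c=0$ for the other constants of $D$. For $N\geq|D|$, let $n=\lfloor N/|D|\rfloor$, and make $\lfloor n^{y_c}\rfloor$ fresh copies of each constant $c$. Let $E$ be the union of $\iota(D)$ over all maps $\iota$ that choose one copy of each constant. A fact of $D$ has at most $n$ images, so $|E|\leq N$.

Sending copies to their originals maps $E$ into $D$. By Lemma~\ref{lem:lift}, $E$ is terminating. By the same lemma, $\iota(\beta)\in\chase{E}$ for each $\iota$. These atoms are pairwise distinct, since $\iota(\beta)$ determines $\iota$ on $\cst{\beta}$, and other constants have a single copy. Their number is at least $2^{-|\cst{\beta}|}\,n^{\rho(D,\beta)}$.
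\end{proof}

For the converse we use the following bound~\cite{AGM13}. Let $H$ be a hypergraph whose edges cover $[k]$. For each edge $e$, let $R_e$ be a relation with attributes $e$ and at most $n$ tuples. Then the natural join of these relations has at most $n^{\rho^*(H)}$ tuples, where $\rho^*(H)$ is the fractional edge cover number. By duality, $\rho^*(H)$ is the largest total of non-negative vertex weights that put weight at most $1$ on each edge.

\begin{proposition}\label{pro:rational}
If $\dep$ has bounded depth, then it has a rational exponent. This exponent is the maximum of $\rho(D,\beta)$ over all terminating $D$ and all $\beta\in\chase{D}$.
\end{proposition}

Here the maximum is taken to be over a non-empty set: {\em from now on we assume that some non-empty database is terminating}. Otherwise $g_\dep$ is identically zero and no TGD is live. We regard this trivial growth as linear, and disregard it in all statements about exponents. Under our assumption, $g_\dep(N)=\Omega(N)$, by Lemma~\ref{lem:blowup} applied to a fact $\beta\in D$.

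\begin{proof}
Let $D$ be terminating, with $|D|\leq N$. For $\beta\in\chase{D}$, list $\cst{\beta}$ as $c_1,\ldots,c_k$. The {\em profile} of $\beta$ has two parts. The first is $\beta$ with each $c_i$ replaced by $i$, also inside the names of nulls. The second is the hypergraph $H$ of the non-empty sets $\{i : c_i\in\adom{\alpha}\}$, for $\alpha\in D$. Note that $\rho(D,\beta)=\rho^*(H)$.

Since the depth is bounded, only finitely many profiles arise over all terminating databases. Thus the maximum $\lambda$ in the statement exists and is rational. Lemma~\ref{lem:blowup} gives $g_\dep(N)=\Omega(N^\lambda)$.

An atom with a given profile is determined by $(c_1,\ldots,c_k)$. For an edge $e$ of $H$, let $R_e$ consist of the $e$-indexed tuples of constants that occur together in a fact of $D$. Then $|R_e|\leq m^mN$, and $(c_1,\ldots,c_k)$ belongs to the join of these relations. Each profile therefore accounts for at most $(m^mN)^\lambda$ atoms.
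\end{proof}

Every database maps into the one that contains all facts over a single constant. By Lemma~\ref{lem:lift}, a uniformly terminating set has bounded depth, as is known from~\cite{BLMTUG19}. We obtain a sharp form of Marnette's polynomial bound.

\begin{corollary}\label{cor:uniform}
Every uniformly terminating set of TGDs has a rational exponent.
\end{corollary}

\begin{example}\label{ex:rational}
For integers $p\geq q\geq1$, take the full TGD
\[
\bigwedge_{i=0}^{p-1}R(x_i,\ldots,x_{i+q-1})\ \ra\ S(x_0,\ldots,x_{p-1}),
\]
with indices modulo $p$. Its body has fractional edge cover number $p/q$, as witnessed by the weight $1/q$ on every atom and on every variable. By the join bound and Lemma~\ref{lem:blowup}, its exponent is $p/q$. This TGD is weakly-guarded, warded, sticky, and uniformly terminating. The exponent stays the same if the head is replaced by $\exists w\,P(x_0,w),\ldots,P(x_{p-1},w)$, which reduces the arity to $\max\{q,2\}$.
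\end{example}

\section{Below Quadratic Growth}\label{sec:below}

We now show that slow growth forces a form of guardedness on the live TGDs, and that this in turn forces bounded depth. The second step extends the depth bound of~\cite{CGP22} beyond guarded TGDs. Its proof, a pumping argument, is given in Appendix~\ref{app:clique}.

\begin{lemma}\label{lem:clique}
If every live TGD of $\dep$ is clique-frontier-guarded, then $\dep$ has bounded depth.
\end{lemma}

For the first step, let $\sigma$ be live, so that $D_\sigma$ is terminating. The result of the identity trigger on $D_\sigma$ contains an atom $\beta_\sigma$ with $\cst{\beta_\sigma}=\fr{\sigma}$. Indeed, we can take the only head atom if $\sigma$ is full, and any atom with a null otherwise.

\runin{Characterizing Linear Growth.}
The following result marks the exact limit of the linear bound of~\cite{CGP22}.

\begin{theorem}\label{thm:linear}
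For a set $\dep$ of TGDs of maximum arity $m$, the following are equivalent:
\begin{enumerate}
\item $g_\dep(N)=O(N)$.
\item $g_\dep(N)$ is not $\Omega(N^{1+1/m})$.
\item Every live TGD of $\dep$ is frontier-guarded.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly, (1) implies (2). For $(2)\Rightarrow(3)$, let $\sigma$ be live and not frontier-guarded, and let $k=|\fr{\sigma}|\geq2$. Each body atom contains at most $r=\min\{k-1,m\}$ frontier variables. The weights $1/r$ give $\rho(D_\sigma,\beta_\sigma)\geq k/r\geq1+1/m$. By Lemma~\ref{lem:blowup}, (2) fails.

For $(3)\Rightarrow(1)$, Lemma~\ref{lem:clique} shows that $\dep$ has bounded depth. Let $D$ be terminating. If $\beta$ is produced by a trigger that maps a body atom containing the frontier to $\gamma$, then $\cst{\beta}\subseteq\cst{\gamma}$. By induction, for each $\beta\in\chase{D}$, a single fact of $D$ contains all of $\cst{\beta}$. Thus $\rho(D,\beta)\leq1$, and Proposition~\ref{pro:rational} applies.
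\end{proof}

For each $m\geq2$, the exponent $1+1/m$ is attained, by Example~\ref{ex:rational}. If $\dep$ is uniformly terminating, then all its TGDs are live, and item (3) is purely syntactic.

\runin{The Quadratic Threshold.}
The same reasoning covers the whole range below $N^2$.

\begin{theorem}\label{thm:subquadratic}
For every set $\dep$ of TGDs, either $g_\dep(N)=\Omega(N^2)$, or $\dep$ has bounded depth and a rational exponent $\lambda\in[1,2)$. For each maximum arity $m$, only finitely many such $\lambda$ occur. For $m=2$, they are $1$ and $3/2$.
\end{theorem}

\begin{proof}
Suppose that two frontier variables of a live TGD $\sigma$ share no body atom. Giving both the weight $1$ shows that $\rho(D_\sigma,\beta_\sigma)\geq2$, so $g_\dep(N)=\Omega(N^2)$.

Otherwise, Lemma~\ref{lem:clique} and Proposition~\ref{pro:rational} give an exponent $\lambda=\rho(D,\beta)$. If $\lambda<2$, then $|\cst{\beta}|<2m$ by~\eqref{eq:width}. Hence, $\lambda$ is the fractional edge cover number of a hypergraph with fewer than $2m$ vertices and edges of size at most $m$. For $m=2$, the only such numbers in $[1,2)$ are $1$ and $3/2$. Both occur, by Example~\ref{ex:rational}.
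\end{proof}

In particular, a set of growth $O(N^2)$ has a rational exponent.

\section{Above Quadratic Growth}\label{sec:above}

We next show that Theorem~\ref{thm:subquadratic} cannot be extended past $N^2$, by transferring the behavior of a Turing machine to the growth.

\runin{Marking Machines.}
A {\em marking machine} $M$ is a nondeterministic one-tape Turing machine with a special non-blank tape symbol $\star$. It starts in cell $1$ of a blank one-way infinite tape, never enters cell $0$, and idles after halting. Let $\mu_M(T)$ be the maximum, over all runs, of the number of cells that hold $\star$, and are not being scanned, at some time $t\leq T$.

\begin{theorem}\label{thm:machine}
From a marking machine $M$, one can compute a weakly-guarded set $\dep_M$, consisting of guarded TGDs and one product, such that for some constant $C$ and all $N\geq14$,
\[
\lfloor N/6\rfloor^2\cdot2^{\mu_M(\sqrt{N/14})}\ \leq\ g_{\dep_M}(N)\ \leq\ C\cdot N^2\cdot2^{\mu_M(\sqrt{2N})}.
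\]
\end{theorem}

The database supplies a grid on which $M$ is simulated, and the chase builds binary trees with one level for each marked cell. The difficulty lies in the upper bound, which must hold for all terminating databases. A database may supply a malformed grid. We detect the relevant defects and make the chase infinite. A database may also contain the outcome of a long computation without the computation itself. By Lemma~\ref{lem:lift}, we cannot forbid this. Instead, every tree node repeats the simulation in atoms tagged with its own null, which no database can contain. Appendix~\ref{app:machine} gives the construction.

\begin{corollary}\label{cor:nogap}
Let $\phi$ be a computable, non-decreasing, unbounded function on the positive integers. There is a weakly-guarded set, consisting of guarded TGDs and one product, whose growth is $\omega(N^2)$ and $O(N^2\phi(N))$, and which has no exponent.
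\end{corollary}

\begin{proof}
By lowering $\phi$, we may assume that $\phi(N)=O(\log N)$. Let $M$ guess $\ell$, find the least $T$ with $\phi(T)\geq2^\ell$, wait for at least $T$ steps, and mark $\ell$ cells. Then $\mu_M$ tends to infinity, and $2^{\mu_M(T)}\leq\phi(T)$ for all integers $T\geq1$. Apply Theorem~\ref{thm:machine}.
\end{proof}

\noindent\textbf{Characterizing the Exponents.}
It remains to identify the reals that can be obtained in this way.

\begin{definition}\label{def:admissible}
A real $\lambda\geq1$ is {\em admissible} if there are a nondeterministic Turing machine and a constant $c$ such that, on each input $k\geq1$, written in unary:
\begin{itemize}
\item every run rejects or outputs a natural number within $c^k$ steps;
\item some run has an output, and the largest output differs from $\lambda k$ by at most $c$.
\end{itemize}
\end{definition}

Every admissible real is computable. Conversely, if $\lambda\geq1$ can be approximated within $2^{-n}$ in deterministic time $2^{O(2^n)}$, then it is admissible: take $n=\lceil\log_2k\rceil$, multiply the approximation by $k$, and round. This covers $\pi$, $e$, and all real algebraic numbers $\lambda\geq1$.

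\begin{theorem}\label{thm:spectrum}
For a real $\lambda$, the following are equivalent:
\begin{enumerate}
\item Some set of TGDs has exponent $\lambda$.
\item Some weakly-guarded set of TGDs has exponent $\lambda$.
\item $\lambda$ is a rational in $[1,2)$, or an admissible real in $[2,\infty)$.
\end{enumerate}
For $\lambda\geq2$, the set in (2) can be chosen to consist of guarded TGDs and one product.
\end{theorem}

\begin{proof}
Clearly, (2) implies (1).

For $(1)\Rightarrow(3)$, let $\dep$ have exponent $\lambda$. Theorem~\ref{thm:subquadratic} settles the case $\lambda<2$. Otherwise, fix an integer $a$ with $g_\dep(2^k)\leq2^{ak}$ for all $k\geq1$. On input $k$, guess a non-empty database with at most $2^k$ facts and compute its chase, storing each null by pointers to its parents. Reject if more than $2^{ak}$ atoms appear. Otherwise, output $\lfloor\log_2s\rfloor$, where $s$ is the size of the chase. This takes time $2^{O(k)}$, and rejects exactly the non-terminating databases. The largest output is $\lfloor\log_2g_\dep(2^k)\rfloor=\lambda k\pm O(1)$.

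For $(3)\Rightarrow(2)$, Example~\ref{ex:rational} covers $\lambda<2$. Let $\lambda\geq2$ be admissible, with a machine $M_0$ and a constant $c$ as in Definition~\ref{def:admissible}. For an integer $r$, let $M$ be the following marking machine:
\begin{enumerate}
\item[(a)] Guess $k\geq1$ and simulate $M_0$ on $k$. Halt if it rejects. Otherwise, let $p$ be the output.
\item[(b)] Run an $rk$-bit binary counter through all its values.
\item[(c)] Mark $\max\{0,2r(p-2k)\}$ cells, and halt.
\end{enumerate}
The symbol $\star$ is used only in (c). Counting takes at least $2^{rk}$ and at most $O(2^{rk})$ steps on one tape, as increments have constant amortized cost. Choose $r$ so large that the remaining work also takes $O(2^{rk})$ steps. Then a run that guesses $k$ halts within $C'2^{rk}$ steps, for a constant $C'$.

A run that has marked a cell by time $T$ has $rk\leq\log_2T$. Hence,
\[
\mu_M(T)\ \leq\ 2(\lambda-2)\log_2T+2rc.
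\]
For large $T$, the run with $k=\lfloor\log_2(T/C')/r\rfloor$ and the largest $p$ halts by time $T$, and marks at least $2r((\lambda-2)k-c)$ cells. Therefore, $2^{\mu_M(T)}=\Theta(T^{2(\lambda-2)})$. By Theorem~\ref{thm:machine}, $\dep_M$ has exponent $\lambda$.
\end{proof}

\section{Sticky and Warded TGDs}\label{sec:sticky}

By Corollary~\ref{cor:uniform}, irrational exponents arise only in the non-uniform setting. Even there, they do not arise for two other standard languages that allow unguarded joins.

\begin{theorem}\label{thm:sticky}
Let $\dep$ be a set of TGDs.
\begin{enumerate}
\item If $\dep$ is sticky, then it has bounded depth and a rational exponent.
\item If $\dep$ is warded, then either it has bounded depth and a rational exponent, or $g_\dep(N)=\Omega(N^k)$ for every $k$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:sticky}, follows a single path through the derivation of a deep null. Arguments along such paths have been used for uniform termination of sticky sets~\cite{CaPi19,GoMP20}. Together with Example~\ref{ex:rational}, the theorem shows that the exponents of sticky sets, and those of warded sets, are exactly the rationals $\lambda\geq1$.

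\section{Conclusions}\label{sec:conclusions}

The linear bound of~\cite{CGP22} holds precisely when the live TGDs are frontier-guarded. Up to $N^2$, every non-trivial growth function is, up to constant factors, a rational power. From $N^2$ on, a single product added to guarded TGDs yields every exponent that arbitrary TGDs can have. We have not classified the growth functions above $N^2$ that are not powers. Moreover, Theorems~\ref{thm:linear} and~\ref{thm:subquadratic} use the fact that the body of a TGD is itself a legal database. They make no claim about databases restricted to a separate input schema, or about other versions of the chase.

\appendix

\section{Proof of Lemma~\ref{lem:clique}}\label{app:clique}

Let $I=\chase{D}$ be finite. Every trigger on $I$ belongs to a live, and thus clique-frontier-guarded, TGD.

A {\em birth} is a pair $b=(\sigma,f)$, where $\sigma$ is not full and $f$ is the restriction to $\fr{\sigma}$ of a trigger on $I$. We say that this trigger {\em restricts to} $b$. Let $F_b$ be the range of $f$. Let $S_b$ be the least set that contains the nulls $\bot^z_{\sigma,f}$, and every null of $I$ with a parent in $S_b$. The members of $S_b$ are deeper than those of $F_b$, so these sets are disjoint. An atom of $I$ is {\em inner} for $b$ if it has an argument in $S_b$.

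\runin{Separation.}
We claim that the trigger $(\sigma',h)$ that produces an inner atom $\alpha$ either restricts to $b$, or satisfies
\begin{equation}\label{eq:sep}
h(\fr{\sigma'})\subseteq S_b\cup F_b\quad\text{and}\quad h(\fr{\sigma'})\cap S_b\neq\emptyset.
\end{equation}
In both cases, it follows that $\adom{\alpha}\subseteq S_b\cup F_b$.

We use induction along the derivation. Suppose that the trigger does not restrict to $b$. An argument of $\alpha$ in $S_b$ is either the value of a frontier variable, or an invented null with a parent in $S_b$. So $h(x)\in S_b$ for some $x\in\fr{\sigma'}$. Any other frontier variable shares a body atom with $x$. The image of that atom is an earlier inner atom, which gives~\eqref{eq:sep}.

Applying the claim to the first atom containing a given null of $S_b$, we see that all parents of that null lie in $S_b\cup F_b$.

\runin{Types.}
As with the patterns of~\cite{TBMR12}, we record partial matches of bodies. The {\em type} of $b=(\sigma,f)$ consists of:
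\begin{itemize}
\item the TGD $\sigma$;
\item the set of pairs $(x,y)$ with $f(x)=f(y)$;
\item the set of pairs $(B,\nu)$, where $B$ is a subset of a body in $\dep$ and $\nu$ is a partial map from the variables of $B$ to $\fr{\sigma}$, such that $f\circ\nu$ extends to a map sending $B$ into $I$.
\end{itemize}
The number $K$ of possible types depends only on $\dep$. We show that no null of $I$ has depth greater than $K$.

Suppose otherwise. By repeatedly passing to a deepest parent, we find births $b=(\sigma,f)$ and $b'=(\sigma,f')$ of the same type with $F_{b'}\cap S_b\neq\emptyset$. Then $S_{b'}\subsetneq S_b$, as the nulls $\bot^z_{\sigma,f}$ are too shallow to be in $S_{b'}$. Define $\theta$ on $F_b\cup S_b$ by
\[
\theta(f(x))=f'(x),\qquad \theta(\bot^z_{\sigma',e})=\bot^z_{\sigma',\theta\circ e}\ \text{ for }\bot^z_{\sigma',e}\in S_b.
\]
This is well defined, by the equality of types and by separation.

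\runin{Pumping.}
We show, by induction along the derivation, that $\theta(\alpha)\in I$ for each atom $\alpha$ that is inner for $b$. Let $(\sigma',h)$ produce $\alpha$. If it restricts to $b$, then $\theta(\alpha)$ is in the result of a trigger that restricts to $b'$.

Otherwise, \eqref{eq:sep} holds. Let $B_1$ consist of the body atoms of $\sigma'$ whose image is inner, and let $B_0$ consist of the others. By induction, $\theta\circ h$ sends $B_1$ into $I$. For each variable $v$ of $B_0$ with $h(v)\in F_b$, choose $\nu(v)$ such that $f(\nu(v))=h(v)$. The pair $(B_0,\nu)$ belongs to the type of $b$, and hence to that of $b'$. Thus some $h_0$ sends $B_0$ into $I$ and agrees with $\theta\circ h$ on these variables.

A variable shared by $B_0$ and $B_1$ has its value in $F_b$, by separation. So does a frontier variable that occurs in $B_0$, by~\eqref{eq:sep}. Therefore, $h_0$ on $B_0$ and $\theta\circ h$ on $B_1$ combine into a trigger that agrees with $\theta\circ h$ on the frontier. The nulls invented by $(\sigma',h)$ lie in $S_b$, so the result of the new trigger contains $\theta(\alpha)$.

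It follows that $\theta(S_b)\subseteq\adom{I}$, and then, by induction on depth, that $\theta(S_b)\subseteq S_{b'}$. Moreover, $\theta$ maps $F_b$ injectively to $F_{b'}$, which is disjoint from $S_{b'}$. Another induction on depth shows that $\theta$ is injective. So the finite set $S_b$ injects into a proper subset of itself, a contradiction.

\section{Proof of Theorem~\ref{thm:machine}}\label{app:machine}

Let $\Delta$ be a finite set that indexes the nondeterministic choices of $M$. Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and an end marker $\triangleright$. Write $\sqcup$ for the blank, and $s$ for the pair of the initial state and $\sqcup$. As usual, there are functions $\delta_e:\Gamma^3\ra\Gamma$, for $e\in\Delta$, such that the run with choices $\varepsilon=\varepsilon_0\varepsilon_1\cdots$ is described by the following table $\tau_\varepsilon$. Its row $0$ is $\triangleright\, s\sqcup\sqcup\cdots$, its column $0$ holds $\triangleright$, and for $q\geq1$,
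\[
\tau_\varepsilon(p+1,q)=\delta_{\varepsilon_p}\big(\tau_\varepsilon(p,q-1),\tau_\varepsilon(p,q),\tau_\varepsilon(p,q+1)\big).
\]
Note that $\tau_\varepsilon(p,q)=\star$ implies $1\leq q\leq p$. We first prove the bounds for an auxiliary set $\dep$, and then turn it into $\dep_M$.

\subsection*{The Set $\dep$}

The {\em input} predicates $\p{First}$, $\p{Succ}$, $\p{Win}$, $U$, and $\p{Ch}_e$, for $e\in\Delta$, occur in no head. The first group of TGDs checks them. In (C5), $e$ and $e'$ range over distinct elements of $\Delta$.
\begin{align}
&\p{First}(x),\p{First}(y)\ra\p{Same}(x,y)\tag{C1}\\
&\p{Succ}(x,x'),\p{Succ}(y,y'),\p{Same}(x,y)\ra\p{Same}(x',y')\tag{C2}\\
&\p{Succ}(x,x'),\p{Succ}(y,y'),\p{Same}(x',y')\ra\p{Same}(x,y)\tag{C3}\\
&\p{First}(x),\p{Succ}(y,y'),\p{Same}(x,y')\ra\p{Bad}(x,x)\tag{C4}\\
&\p{Same}(x,y),\p{Ch}_e(x),\p{Ch}_{e'}(y)\ra\p{Bad}(x,x)\tag{C5}\\
&\p{Bad}(x,y)\ra\exists z\,\p{Bad}(y,z)\tag{C6}
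\end{align}

The second group simulates $M$ separately for each node $z$. Let $W$ abbreviate
\[
\p{Node}(z),\p{Win}(t,t',i,j,k),\p{Succ}(t,t'),\p{Succ}(i,j),\p{Succ}(j,k).
\]
For all $a,b,c\in\Gamma$ and $e\in\Delta$, we have
\begin{align}
&W,\p{First}(t),\p{First}(i)\ra\notag\\
&\qquad\qquad S_\triangleright(z,t,i),S_s(z,t,j),S_\sqcup(z,t,k)\tag{M1}\\
&W,\p{First}(t),S_\sqcup(z,t,j)\ra S_\sqcup(z,t,k)\tag{M2}\\
&W,\p{First}(i),S_\triangleright(z,t,i)\ra S_\triangleright(z,t',i)\tag{M3}\\
&W,\p{Ch}_e(t),S_a(z,t,i),S_b(z,t,j),S_c(z,t,k)\ra\notag\\
&\qquad\qquad S_{\delta_e(a,b,c)}(z,t',j)\tag{M4}
\end{align}

The third group builds the trees. A node gets two children when its pointer reaches a marked cell, and their pointers start after that cell.
\begin{align}
&\p{Node}(z),\p{Succ}(i,j),\p{Ptr}(z,i)\ra\p{Ptr}(z,j)\tag{T1}\\
&S_\star(z,t,i),\p{Ptr}(z,i)\ra\p{Go}(z,i)\tag{T2}\\
&\p{Go}(z,i)\ra\exists w\exists w'\,\p{Child}(z,w),\p{Node}(w),\notag\\
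&\qquad\qquad\qquad\qquad\p{Child}(z,w'),\p{Node}(w')\tag{T3}\\
&\p{Child}(z,w),\p{Succ}(i,j),\p{Go}(z,i)\ra\p{Ptr}(w,j)\tag{T4}\\
&\p{Node}(z),U(u)\ra\p{Out}(z,u)\tag{T5}
\end{align}

The TGDs (C5), (C6), (T2) and (T3) are guarded. We call the others {\em paired}. The first two body atoms of a paired TGD together contain all its variables. The first has a {\em left} predicate, namely $\p{First}$, $\p{Succ}$, $\p{Node}$ or $\p{Child}$. The second has a {\em right} predicate, namely $\p{First}$, $\p{Succ}$, $\p{Win}$ or $U$. All right predicates are input predicates.

\subsection*{The Upper Bound}

Let $D$ be any database over $\sch$ with $|D|\leq N$. Put $I=\chase{D}$ and $\mu=\mu_M(\sqrt{2N})$. If $I$ has a $\p{Bad}$-atom, then it is infinite, by (C6). Assume that it has none. We show that $I$ is finite, and has $O(N^22^\mu)$ atoms.

\runin{Levels.}
A constant has {\em level} $n$ if it is reached by a $\p{Succ}$-walk of length $n$ from a constant in $\p{First}$. By (C1) and (C2), constants with a common level are related by $\p{Same}$.

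No constant $x$ has two levels $n<n'$. Otherwise, start from $\p{Same}(x,x)$ and apply (C3) $n$ times, backwards along the two walks. This relates a constant in $\p{First}$ to a constant with a $\p{Succ}$-predecessor, so (C4) applies. Since (C5) does not apply either, there is a sequence $\varepsilon$ such that $\varepsilon_n=e$ whenever $\p{Ch}_e(x)\in D$ and $x$ has level $n$.

\runin{The Simulation at a Null.}
Let $z$ be a {\em null}, and let $S_a(z,t,i)\in I$. We claim that:
\begin{enumerate}
\item[(i)] $t$ and $i$ have levels, say $p$ and $q$, and $a=\tau_\varepsilon(p,q)$;
\item[(ii)] if $q\geq1$, then for all $p',q'$ with $1\leq p'\leq p$ and $q\leq q'\leq q+p-p'$, some $\p{Win}$-fact of $D$ has a second argument of level $p'$ and a fourth argument of level $q'$.
\end{enumerate}
The atom is not in $D$. It is therefore produced by one of (M1)--(M4), from $\p{Node}(z)$, input facts, and earlier $S$-atoms with the same null $z$. Item (i) follows by induction, since these TGDs follow the definition of $\tau_\varepsilon$. Item (ii) is vacuous for (M1)--(M3), where $p=0$ or $q=0$. For (M4), the $\p{Win}$-fact of the trigger covers the pair $(p,q)$. The induction hypothesis for $(p-1,q)$ and $(p-1,q+1)$ covers the other pairs.

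If $a=\star$, then $q\geq1$. Since levels are unique, (ii) gives $p(p+1)/2$ distinct facts of $D$, and so $p\leq\sqrt{2N}$. Hence, if $\p{Go}(z,i)\in I$ and $z$ is a null, then the level of $i$ belongs to
\[
Q=\{q : \tau_\varepsilon(p,q)=\star\text{ for some }p\leq\sqrt{2N}\}.
\]
By definition, $|Q|\leq\mu$.

\runin{The Trees.}
All nulls are invented by (T3), whose frontier is $\{z\}$. Thus the terms of $I$ form binary trees, rooted at the at most $5N$ constants.

Let $w$ be a null whose parent $z$ is a null, and let $\p{Go}(w,j)\in I$. The atom $\p{Ptr}(w,j)$ is derived by (T4), followed by applications of (T1). So there are an atom $\p{Go}(z,i)$ and a non-empty $\p{Succ}$-walk from $i$ to $j$. In particular, $i$ has a smaller level than $j$.

The parent of every null is the first argument of a $\p{Go}$-atom. Going up from a null of depth $d$, we therefore find $d-1$ distinct elements of $Q$. Consequently, $d\leq\mu+1$, and $|\adom{I}|\leq5N\cdot2^{\mu+2}$.

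It follows that $I$ has $O(N2^\mu)$ atoms with left predicates. It has at most $N$ atoms with right predicates. Each paired TGD thus has $O(N^22^\mu)$ triggers. The TGD (T2) has at most one trigger per $S_\star$-atom, (T3) has one per $\p{Go}$-atom, and (C5) and (C6) have none. Hence, $|I|=O(N^22^\mu)$.

\subsection*{The Lower Bound}

Let $T=\lfloor\sqrt{N/14}\rfloor\geq1$ and $n=\lfloor N/6\rfloor$. Take choices $\varepsilon$ that mark the cells $q_1<\cdots<q_\ell$ by time $T$, where $\ell=\mu_M(T)$. Let $D$ consist of:
\begin{itemize}
\item $\p{First}(0)$, and $\p{Succ}(q,q+1)$ for $0\leq q\leq2T$;
\item $\p{Ch}_{\varepsilon_p}(p)$ and $\p{Win}(p,p+1,q-1,q,q+1)$, for $0\leq p<T$ and $1\leq q\leq2T$;
\item $\p{Node}(r_v)$, $\p{Ptr}(r_v,0)$ and $U(u_v)$ for $v\in[n]$, where the $r_v$ and $u_v$ are fresh constants.
\end{itemize}
Then $|D|=2T^2+3T+2+3n\leq7T^2+3n\leq N$. Only atoms $\p{Same}(x,y)$ with $x=y$ are derived, so no $\p{Bad}$-atom arises. By the previous subsection, $D$ is terminating.

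For every node $z$, induction on $p$ shows that the chase contains $S_{\tau_\varepsilon(p,q)}(z,p,q)$ for all $p\leq T$ and $q\leq2T+1-p$. This range includes the marked cells. By induction on $d<\ell$, each node at distance $d$ below some $r_v$ has a pointer at $q_{d+1}$, and hence has two children. So there are at least $n2^\ell$ nodes, and (T5) gives at least $n^22^\ell$ atoms.

\subsection*{The Set $\dep_M$}

Take fresh predicates $A$, $B$ and $G$, of arities $2$, $5$ and $7$. Write $\bar x^+$ for the tuple $\bar x$ padded to the required length by repeating its last variable. Add $P(\bar x)\ra A(\bar x^+)$ for each left predicate $P$, and $R(\bar y)\ra B(\bar y^+)$ for each right predicate $R$, where $\bar x$ and $\bar y$ consist of distinct variables. Add also the product
\[
A(x_1,x_2),B(y_1,\ldots,y_5)\ \ra\ G(x_1,x_2,y_1,\ldots,y_5).
\]
Finally, if the body of a paired TGD starts with $P(\bar x),R(\bar y)$, add $G(\bar x^+,\bar y^+)$ to that body. Call the resulting set $\dep_M$.

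All its TGDs other than the product are guarded. The positions of $B$ are not affected, since right predicates occur in no head. Thus $\dep_M$ is weakly-guarded.

Each added body atom is derivable from the two atoms that it combines, and no frontier has changed. So, on any database, the atoms of the new chase over $\sch$ are, up to the names of nulls, those of the chase w.r.t.~$\dep$ of the facts over $\sch$. If there are finitely many of them, then there are $O(N2^\mu)$ $A$-atoms, at most $N$ $B$-atoms, and $O(N^22^\mu)$ $G$-atoms. Both bounds therefore carry over to $\dep_M$.

\section{Proof of Theorem~\ref{thm:sticky}}\label{app:sticky}

Let $I=\chase{D}$ be finite, and let $t$ be a null of $I$ of depth $d$.

\runin{Threads.}
There is a sequence $\alpha_0,\ldots,\alpha_\ell$ of atoms of $I$, each with a distinguished position holding a null $u_k$, such that $\dpt{u_0}=1$ and $u_\ell=t$, and the following holds. For each {\em step} $k\in[\ell]$, there is a trigger $(\sigma_k,h_k)$, with a body atom $\beta_k$ and a head atom $\gamma_k$, such that:
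\begin{itemize}
\item $h_k(\beta_k)=\alpha_{k-1}$, and $\gamma_k$ yields $\alpha_k$ in the result;
\item the distinguished position of $\beta_k$ holds a frontier variable $x_k$;
\item the distinguished position of $\gamma_k$ holds $x_k$ or an existential variable. In the latter case, the step is called {\em rising}, and $\dpt{u_k}=\dpt{u_{k-1}}+1$.
\end{itemize}
To find it, start at an atom containing $t$ and follow the derivation backwards. At an existential variable, continue with a frontier variable of deepest value. There is one rising step for each of the depths $2,\ldots,d$. If $\dep$ is warded, then we choose the ward as $\beta_k$, which is possible because $x_k$ is harmful.

To {\em replay} step $k$ on an atom $\alpha'\in I$, change $h_k$ on the variables of $\beta_k$ so that $\beta_k$ is mapped to $\alpha'$. If this gives a trigger, the outcome is the atom that $\gamma_k$ yields. Replaying never lowers the depth of the term at the distinguished position, and raises it if the step is rising.

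For each class, we will define when an atom {\em imitates} $\alpha_k$, in such a way that $\alpha_k$ imitates itself. If $d$ is large, we will find rising steps $i<j$ such that:
\begin{enumerate}
\item[(R1)] for $i<k\leq j$, step $k$ can be replayed on any atom of $I$ that imitates $\alpha_{k-1}$, and the outcome imitates $\alpha_k$;
\item[(R2)] $\alpha_i$ and $\alpha_j$ have the same distinguished position, and are imitated by the same atoms.
\end{enumerate}
The steps $i+1,\ldots,j$ can then be replayed forever. This gives terms of unbounded depth in $I$, which is impossible.

\runin{Sticky Sets.}
Let $J$ be the set of values $h_k(x)$, where $k\in[\ell]$ and $x$ occurs more than once in $\body{\sigma_k}$. Such a variable is unmarked, by (S3). An unmarked body variable of $\sigma_k$ occurs in $\gamma_k$, by (S1). If $k<\ell$, then its value is also the value of an unmarked variable of $\beta_{k+1}$, by (S2). Hence, $J\subseteq\adom{\alpha_\ell}$, and $|J|\leq m$.

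An atom imitates $\alpha_k$ if it has the same predicate, and agrees with $\alpha_k$ at every position where $\alpha_k$ has a term of $J$. Replaying step $k$ on an atom that imitates $\alpha_{k-1}$ changes only variables with values outside $J$. These occur once in the body, so we get a trigger. The outcome imitates $\alpha_k$, provided that $(\sigma_k,h_k)$ invents no null of $J$.

Call an integer {\em exceptional} if it is the depth of a parent of a null in $J$. The number of exceptional integers is at most $m$ times the largest size of a frontier. The term $u_{k-1}$ is a parent of every null invented in step $k$. So the above proviso holds whenever $\dpt{u_{k-1}}$ is not exceptional.

If $d$ exceeds a bound that depends only on $\dep$, then $\{2,\ldots,d\}$ contains an interval of more than $|\sch|\cdot m\cdot(m+1)^m$ non-exceptional integers. Among the rising steps that reach these depths, there are $i<j$ such that $\alpha_i$ and $\alpha_j$ have the same predicate, the same distinguished position, and the same terms of $J$ at the same positions. They satisfy (R1) and (R2). Thus $\dep$ has bounded depth, and Proposition~\ref{pro:rational} applies.

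\runin{Warded Sets.}
Suppose first that $|\cst{\beta}|$ is unbounded, as $\beta$ ranges over the atoms of all finite chases. By~\eqref{eq:width} and Lemma~\ref{lem:blowup}, $g_\dep(N)=\Omega(N^k)$ for every $k$. Otherwise, let $w$ be a bound on $|\cst{\beta}|$.

An atom imitates $\alpha_k$ if it is the image of $\alpha_k$ under a map that fixes all constants. Let $\eta$ be such a map, with $\eta(\alpha_{k-1})\in I$. The variables that the ward $\beta_k$ shares with the rest of the body are harmless. So are the frontier variables outside the ward. Their values are constants, and hence replaying gives a trigger that agrees with $\eta\circ h_k$ on the frontier. The nulls invented by $(\sigma_k,h_k)$ differ from each other and from their parents, so the outcome imitates $\alpha_k$. Thus (R1) holds for all steps.

If step $k$ is rising, then the constant arguments of $\alpha_k$ are parents of $u_k$. They therefore belong to $\cst{t}$, which has at most $w$ elements. Up to renaming nulls, there are at most $|\sch|\cdot m\cdot(w+m)^m$ choices for $\alpha_k$ and its distinguished position. If $d-1$ exceeds this number, then two rising steps satisfy (R2). Hence, $\dep$ has bounded depth, and Proposition~\ref{pro:rational} applies.

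\end{document}
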